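# The optimal number of iterations of the orthogonal super greedy algorithm under the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orthogonal super greedy algorithm OSGA($s$) selects $s$ atoms per iteration. Wei and Ye proved that, under the restricted isometry property (RIP) with constant $1/10$, its residuals satisfy $\|r_{88n}\|\le 8\sigma_n(f)$. This bound does not improve as $s$ grows. For every isometry constant $0<\delta<1$ of order $sm+n$, we prove that
$$\|r_m\|^2\le\sigma_n(f)^2+2\bigl(1-\kappa^{-1/2}\bigr)^{m-(4\kappa+1)n/s}\|f\|^2,\qquad \kappa=\frac{1+\delta}{1-\delta}.$$
Thus $O(\kappa n/s+\sqrt\kappa\log(1/\varepsilon))$ iterations reach the best $n$-term error up to $\varepsilon\|f\|$. With matching lower bounds, we determine the worst-case number of iterations up to absolute constants, uniformly in $n$, $s$, $\delta$ and $\varepsilon$. We also find the best coefficient of the logarithmic term asymptotically as $\delta\to0$ and as $\delta\to1$. Applications include faster support recovery from noisy measurements and a negative answer to a question of Xu.

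**Keywords:** Orthogonal super greedy algorithm; Orthogonal multi matching pursuit; Restricted isometry property; Lebesgue-type inequality; Iteration complexity

## 1 Introduction

Greedy algorithms build a sparse approximation from a redundant dictionary a few atoms at a time. An iteration of the orthogonal greedy algorithm (OGA) costs a search of the dictionary and a projection, and it gains one atom. The orthogonal super greedy algorithm (OSGA) [2] takes $s$ atoms from each search, with the aim of dividing the number of iterations by $s$. In compressed sensing (CS) it is called orthogonal multi matching pursuit (OMMP) or generalized orthogonal matching pursuit [3, 4].

The Lebesgue-type inequality of Wei and Ye [1, Theorem 3.1] does not show this saving, since it uses $88n$ iterations for every $s$. The bounds for arbitrary sparse signals in [4, 5] also use at least $n$ iterations. In this paper we determine how large the saving is. The cost of the sparsity is divided by $s$. There is a further additive cost, logarithmic in the required accuracy, which no choice of $s$ removes.

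In Sect. 2, we prove the basic estimate for the number of iterations and apply it to support recovery. We also show that the logarithmic term is needed even when all nonzero coordinates of the signal are equal.

In Sect. 3, we turn to approximation in a Hilbert space. We prove the Lebesgue-type inequality stated in the abstract, which is our main result, and establish its optimality. We then derive convergence rates on sparse classes.

## 2 The number of iterations of the OMMP in CS

Let $x\in\mathbb R^N$ be a nonzero $K$-sparse signal, observed through
$$y=\Phi x+e,\tag{2.1}$$
where the columns $\phi_i$ of $\Phi$ have norm one. Write $x_{\min}$ for the smallest modulus of a nonzero coordinate of $x$, and put $\Gamma=\|x\|_\infty/x_{\min}$. We state the algorithm in a form that serves both sections. For model (2.1) one takes $f=y$.

> **Algorithm 1** (OMMP($s$), or OSGA($s$))
>
> **Input:** unit vectors $\phi_i$, $i\in I$, in a real Hilbert space $H$, and $f\in H$.
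>
> **Step 1:** Put $\Lambda_0=\emptyset$, $f_0=0$, $r_0=f$ and $k=0$.
>
> **Step 2:** Choose a set $I_{k+1}$ of $s$ indices with $\min_{i\in I_{k+1}}|\langle r_k,\phi_i\rangle|\ge\sup_{i\notin I_{k+1}}|\langle r_k,\phi_i\rangle|$.
>
> **Step 3:** Put $\Lambda_{k+1}=\Lambda_k\cup I_{k+1}$. Let $f_{k+1}$ be the orthogonal projection of $f$ onto $\operatorname{span}\{\phi_i:i\in\Lambda_{k+1}\}$, and let $r_{k+1}=f-f_{k+1}$. Increase $k$ and return to Step 2.

For infinite $I$ we assume, as usual, that the choice in Step 2 is possible. Ties may be broken arbitrarily.

The isometry constant $\delta_k$ is the least $\delta$ for which
$$(1-\delta)\sum a_i^2\le\Bigl\|\sum a_i\phi_i\Bigr\|^2\le(1+\delta)\sum a_i^2\tag{2.2}$$
whenever at most $k$ of the $a_i$ are nonzero. Throughout the paper,
$$0<\delta<1,\qquad \kappa=\frac{1+\delta}{1-\delta},\qquad q=1-\kappa^{-1/2}.$$

We first recall what is known. Wei and Ye [1, Theorem 2.1] recover the support in $K$ iterations when $\delta_{sK}$ is at most of order $\sqrt{s/K}$. The best condition of this kind is $\delta_{sK+1}<(K/s+1)^{-1/2}$, see [6, 7]. With an absolute isometry constant, Xu [4] and Wang, Kwon, Li and Shim [5] obtained $\max\{K,8K/s\}$ iterations.

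Xu asked whether $O(K/s)$ iterations suffice for $1\le s\le K$ [4, Question 2]. For $e=0$, he stated two partial results:

- about $8(\Gamma^2+2)K/s$ iterations suffice if $s\le\sqrt K$ and $\delta_{9K}\le1/10$;
- about $8(K/s)\log_2(2K+2)$ iterations suffice if $s\le 2K/(\Gamma^2+2)$ and $\delta_{14K}\le1/10$.

For $\delta_{sm+K}\le1/10$, Theorem 2.1 below gives
$$m=\bigl\lceil 6K/s+\log_{10}(4K\Gamma^2)\bigr\rceil$$
for every $s$, and it allows noise. The dependence on $\Gamma$ becomes logarithmic, and the logarithm is added to $K/s$ instead of multiplying it. Logarithmic iteration counts are familiar for algorithms that also discard atoms, such as CoSaMP [8].

Sect. 2.1 contains the basic estimates, Sect. 2.2 the recovery theorem, and Sect. 2.3 the answer to Xu's question.

### 2.1 Preliminary

This subsection applies in any real Hilbert space. Let $m,n\ge1$ and $\delta_{sm+n}\le\delta$, and put $\psi_i=\phi_i/\sqrt{1-\delta}$. Fix
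$$g=\sum_{i\in T}z_i\psi_i,\quad |T|\le n,\qquad\text{with}\qquad\|r_m\|>\|f-g\|.\tag{2.3}$$
The Gram matrix of $\{\psi_i:i\in T\cup\Lambda_m\}$ has its spectrum in $[1,\kappa]$. For $0\le k\le m$, let $T_k=T\setminus\Lambda_k$ and
$$E_k=\|r_k\|^2-\|f-g\|^2,\qquad Z_k=\sum_{i\in T_k}z_i^2,\qquad A_k=\sum_{i\in T_k}|z_i|,\qquad\Psi_k=E_k+Z_k.$$
These sequences are nonincreasing, and $E_k>0$. The quantity $\Psi_k$ is modelled on the sum of an objective gap and a squared distance, which is used to analyze accelerated gradient methods [9]. For $0\le k<m$, put
$$\Delta_k=E_k-E_{k+1},\qquad w_k=(Z_k-Z_{k+1})^{1/2},\qquad t_k=|T_k\setminus T_{k+1}|,$$
$$\tau_k=\min_{i\in I_{k+1}}|\langle r_k,\psi_i\rangle|,\qquad u_k=\Bigl(\sum_{i\in T_k\setminus T_{k+1}}\langle r_k,\psi_i\rangle^2\Bigr)^{1/2},\qquad \beta_k=\frac{\Delta_kA_{k+1}^2}{\Psi_k\Psi_{k+1}}.$$

The first lemma is a form of the standard one-step estimates [1, 4, 10]. We keep the atoms of $g$ selected at the current step separate from those still missing.

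**Lemma 2.1** *For $0\le k<m$,*
$$s\tau_k^2\le u_k^2+(s-t_k)\tau_k^2\le\kappa\Delta_k,\tag{2.4}$$
$$\Psi_k\le E_k+\|g-f_k\|^2=2\langle r_k,g\rangle\le2(u_kw_k+\tau_kA_{k+1}).\tag{2.5}$$

*Proof* For $i\in I_{k+1}$ we have $\langle r_k,\psi_i\rangle=\langle r_k-r_{k+1},\psi_i\rangle$. Also $\|r_k-r_{k+1}\|^2=\Delta_k$. The upper bound on the Gram matrix therefore gives $\sum_{i\in I_{k+1}}\langle r_k,\psi_i\rangle^2\le\kappa\Delta_k$. Each term is at least $\tau_k^2$, and (2.4) follows.

The vector $g-f_k$ has coefficient $z_i$ at each $i\in T_k$, so $\|g-f_k\|^2\ge Z_k$. Expanding $\|f-g\|^2=\|r_k-(g-f_k)\|^2$ and using $r_k\perp f_k$ gives the equality in (2.5). Finally, $\langle r_k,g\rangle=\sum_{i\in T_k}z_i\langle r_k,\psi_i\rangle$. Apply the Cauchy–Schwarz inequality on $T_k\setminus T_{k+1}$, and use $|\langle r_k,\psi_i\rangle|\le\tau_k$ on $T_{k+1}$. □

The next lemma bounds the total effect of the missing atoms over the whole run.

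**Lemma 2.2** *We have $\sum_{k<m}\beta_k<n$.*

*Proof* Put $P_k=A_k^2/\Psi_k$. Since $A_k\le\sqrt{t_k}\,w_k+\sqrt{P_{k+1}\Psi_{k+1}}$, the Cauchy–Schwarz inequality gives
$$A_k^2\le(t_k+P_{k+1})(w_k^2+\Psi_{k+1})=(t_k+P_{k+1})(\Psi_k-\Delta_k).$$
Dividing by $\Psi_k$, we obtain
$$\beta_k=P_{k+1}\Delta_k/\Psi_k\le t_k+P_{k+1}-P_k.$$
Hence $\sum_{k<m}\beta_k\le|T|-|T_m|+P_m-P_0$. Here $P_m\le|T_m|Z_m/\Psi_m\le|T_m|$. Also $P_0>0$, because (2.3) forces $g\ne0$. □

**Lemma 2.3** *Under assumption (2.3),*
$$sm<(4\kappa+1)n+(s-1)\min\Bigl\{n,\ \frac{\log(\Psi_0/\Psi_m)}{\log(1/q)}\Bigr\}.\tag{2.6}$$

*Proof* Let $\ell_k=\log(\Psi_k/\Psi_{k+1})$. Put $\theta_k=0$ if $t_k=0$, and $\theta_k=\min\{1,\ell_k/\log(1/q)\}$ otherwise. We claim that
$$(s-t_k)(1-\theta_k)\le4\kappa\beta_k.\tag{2.7}$$
We may assume $t_k<s$ and $\theta_k<1$. By Lemma 2.1 and the Cauchy–Schwarz inequality,
$$\Psi_k^2\le4\kappa\Delta_k\Bigl(w_k^2+\frac{A_{k+1}^2}{s-t_k}\Bigr).$$
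Division by $\Psi_k\Psi_{k+1}$ gives
$$\frac{4\kappa\beta_k}{s-t_k}\ge e^{\ell_k}-\frac{4\kappa\Delta_kw_k^2}{\Psi_k\Psi_{k+1}}.\tag{2.8}$$
If $t_k=0$, then $w_k=0$ and (2.7) follows. Otherwise we use $4\Delta_kw_k^2\le(\Delta_k+w_k^2)^2=(\Psi_k-\Psi_{k+1})^2$. The right-hand side of (2.8) is then at least $F(\ell_k)$, where
$$F(\ell)=e^\ell\bigl(1-\kappa(1-e^{-\ell})^2\bigr)=2\kappa-(\kappa-1)e^\ell-\kappa e^{-\ell}.$$
This function is concave, with $F(0)=1$ and $F(\log(1/q))=0$. Thus $F(\ell_k)\ge1-\theta_k$, which proves (2.7).

Since $\theta_k$ vanishes when $t_k=0$, inequality (2.7) implies
$$s\le t_k+4\kappa\beta_k+(s-1)\theta_k.$$
Sum over $k<m$. We have $\sum\theta_k\le\sum t_k\le n$ and $\sum\theta_k\le\log(\Psi_0/\Psi_m)/\log(1/q)$. Lemma 2.2 now gives (2.6). □

### 2.2 $l_2$ bounded noise

**Theorem 2.1** *Let $m$ be an integer with*
$$m\ge\frac{(4\kappa+1)K}{s}+\min\Bigl\{K,\ \frac{\log(3\kappa\|x\|_2^2/x_{\min}^2)}{\log(1/q)}\Bigr\}.$$
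*Suppose that $\delta_{sm+K}\le\delta$, $\|e\|_2\le b$ and $x_{\min}>2b/\sqrt{1-\delta}$. Then OMMP($s$) with the stopping rule $\|r_k\|_2\le b$ stops at some $k\le m$. Write $f_k=\Phi\hat x$ with $\hat x$ supported on $\Lambda_k$. Then*
$$\|\hat x-x\|_2\le\frac b{\sqrt{1-\delta}},\qquad\operatorname{supp}(x)=\Bigl\{i:|\hat x_i|>\frac b{\sqrt{1-\delta}}\Bigr\}.$$

*Proof* Let $T=\operatorname{supp}(x)$ and $k\le m$. If $T\subset\Lambda_k$, then $\|r_k\|_2\le b$. Otherwise (2.2) gives $\|r_k\|_2\ge\sqrt{1-\delta}\,x_{\min}-b>b$. So, up to time $m$, the stopping rule is met exactly when $T\subset\Lambda_k$.

Suppose that $T\not\subset\Lambda_m$. Then (2.3) holds with $g=\Phi x$, $z=\sqrt{1-\delta}\,x$ and $n=K$, and $\Psi_m\ge Z_m\ge(1-\delta)x_{\min}^2$. Since $\|g\|_2>2b$, inequality (2.5) gives
$$\Psi_0\le2\langle y,g\rangle\le3\|g\|_2^2\le3(1+\delta)\|x\|_2^2.$$
Lemma 2.3 now contradicts the choice of $m$.

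At the stopping time, $\Phi(\hat x-x)$ is an orthogonal projection of $e$. This gives the bound on $\|\hat x-x\|_2$. The description of the support follows from that bound and the assumption on $x_{\min}$. □

### 2.3 Necessity of the logarithmic term

Call a system of vectors a *$\delta$-system* if it satisfies (2.2) for all finitely supported coefficients. The next lemma adapts the chain construction used in lower bounds for gradient methods [9, Sect. 2.1].

**Lemma 2.4** *Let $\{\phi_i\}_{i\in T}$ be finitely many unit vectors whose Gram matrix has its spectrum in $(1-\delta,1+\delta)$. Let $J_1,\dots,J_p$ partition $T$, with the atoms of $J_j$ orthogonal to those of $J_{j'}$ whenever $|j-j'|\ge2$. Let $W_k$ be the span of the atoms of $J_1\cup\dots\cup J_k$. Suppose that $f\in W_p\setminus W_{p-1}$ and that $f\perp\phi_i$ for $i\in T\setminus J_1$.*

*Take orthonormal vectors $h_1,\dots,h_{sp}\perp W_p$, and add the atoms $\chi_l=(h_l+\eta f)/\|h_l+\eta f\|$. For small $\eta>0$ the enlarged system is a $\delta$-system. For $k<p$, Algorithm 1 applied to $f$ satisfies*
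$$\Lambda_k\cap T\subset J_1\cup\dots\cup J_k,\qquad\liminf_{\eta\to0}\|r_k\|\ge\operatorname{dist}(f,W_k).$$

*Proof* The first assertion follows from continuity of the Gram matrix at $\eta=0$.

The inclusion is trivial for $k=0$. Suppose that it holds for some $k<p$. Then $r_k\neq0$ by linear independence. Moreover, $r_k$ is a combination of $f$, an element of $W_k$, and those $h_l$ for which $\chi_l$ has been selected. Hence $r_k$ is orthogonal to the atoms of $J_j$ for $j\ge k+2$. At least $s$ atoms $\chi_l$ are still unselected, and each of them satisfies
$$\langle r_k,\chi_l\rangle=\eta\|r_k\|^2/\|h_l+\eta f\|>0.$$
So the next iteration selects no atom orthogonal to $r_k$, which completes the induction.

Finally, $\|r_k\|\ge\operatorname{dist}(f,W_k+\operatorname{span}\{\chi_l\})$, and this distance tends to $\operatorname{dist}(f,W_k)$ as $\eta\to0$. □

**Theorem 2.2** *Let $Q>4/\delta^2$ and $p\ge2$ be integers, and let $K=1+Q+\dots+Q^{p-1}$. For every $s$ there are a matrix with unit columns and all isometry constants at most $\delta$, and a $K$-sparse signal with entries in $\{0,1\}$, for which OMMP($s$) needs more than $\log K/\log Q$ iterations when $e=0$.*

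*Proof* Partition $\{1,\dots,K\}$ into blocks $J_j$ of size $Q^{p-j}$, and let $e_j$ be the normalized indicator vector of $J_j$. Put $\rho=Q^{-1/2}$, $a_p=0$ and $a_{j-1}=\rho-\rho^2a_j$. Then $0\le a_j\le\rho$. The matrix
$$G=\mathrm{Id}-\sum_{j=1}^{p-1}a_j\bigl(e_je_{j+1}^{\mathsf T}+e_{j+1}e_j^{\mathsf T}\bigr)$$
has unit diagonal, and $\|G-\mathrm{Id}\|\le2\rho<\delta$. Choose vectors $\phi_i$ with Gram matrix $G$.

The all-ones vector $x$ is a multiple of $\sum\rho^je_j$. By the recursion for $a_j$, the vector $Gx$ is supported on $J_1$. Lemma 2.4 therefore applies to $f=\sum\phi_i$. No index of $J_p$ is selected in the first $p-1$ iterations, and $p>\log K/\log Q$. □

Taking $s=K$ answers Xu's question in the negative, for every fixed $\delta>0$ and even when $\Gamma=1$.

## 3 Error performance of the OSGA

Let $\mathcal D=\{\phi_i\}_{i\in I}$ be a dictionary, that is, a family of unit vectors with dense span in a real Hilbert space $H$. The error of best $n$-term approximation is
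$$\sigma_n(f)=\inf_{|T|\le n}\operatorname{dist}\bigl(f,\operatorname{span}\{\phi_i:i\in T\}\bigr).$$

For the OGA under the RIP, the inequality $\|r_{An}\|\le C\sigma_n(f)$ is due to Zhang [11] and, in this setting, to Cohen, Dahmen and DeVore [10]. Wei and Ye [1] proved $\|r_{88n}\|\le8\sigma_n(f)$ for OSGA($s$) when $\delta_{(88s+1)n}\le1/10$. The stability theorem in [5] is an inequality of the same type with $\max\{n,\lfloor8n/s\rfloor\}$ iterations.

Fewer than $n$ iterations can be treated by iterating the one-step bound [4, Lemma 4], see also [5] and, for $s=1$, [12]. This gives
$$\|r_m\|^2\le\sigma_n(f)^2+\varepsilon^2\|f\|^2\tag{3.1}$$
after about $2\kappa\lceil n/s\rceil\log(1/\varepsilon)$ iterations. Our main theorem replaces this product by a sum, in which the logarithm is multiplied only by $\sqrt\kappa$.

**Theorem 3.1** *Let $s,m,n\ge1$ and $\delta_{sm+n}\le\delta<1$. For every $f\in H$, the residual of OSGA($s$) satisfies*
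$$\|r_m\|^2\le\sigma_n(f)^2+2\,q^{\,m-(4\kappa+1)n/s}\,\|f\|^2.\tag{3.2}$$
*If $m\ge n+4\kappa n/s$, the last term can be omitted.*

For $\delta=1/10$ we have $4\kappa+1<6$ and $q<1/10$. Thus $\lceil6n/s\rceil+j$ iterations give $\|r_m\|^2\le\sigma_n(f)^2+2\cdot10^{-j}\|f\|^2$. The hypothesis of [1, Theorem 3.1] also yields $\|r_{6n}\|\le\sigma_n(f)$, which contains that theorem.

We have not optimized the constant $4\kappa+1$. For exact recovery of arbitrary sparse signals with small $\delta$, the counts in [4, 5, 13] can be smaller than $n+4\kappa n/s$ by a constant factor. Axiotis and Sviridenko [14] approach the best $n$-term error with $O(\kappa n)$ atoms by a different, randomized algorithm.

To express the optimality of Theorem 3.1, let $m^*=m^*(n,s,\delta,\varepsilon)$ be the least $m$ such that (3.1) holds for every dictionary with $\delta_{sm+n}\le\delta$, every $f$, and every run of OSGA($s$).

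**Theorem 3.2** *Let $n\ge2$, $s\ge1$, $0<\delta<1$ and $0\le\varepsilon\le1/2$. Put $L=\log(1/\varepsilon)/\log(1/q)$, with $L=\infty$ for $\varepsilon=0$. Then*
$$\max\Bigl\{1,\ \frac{\kappa n}{10s},\ \frac{\min\{n,L\}}4\Bigr\}\le m^*\le1+\frac{5\kappa n}s+3\min\{n,L\}.$$

Hence $m^*$ is equivalent to $1+\kappa n/s+\min\{n,L\}$, with absolute constants. Note that $L\le\sqrt\kappa\log(1/\varepsilon)$.

We can say more about the logarithmic term. Call $\lambda\in(0,1)$ *admissible* for $\delta$ if there is a constant $B=B(\delta,\lambda)$ such that
$$\|r_m\|^2\le\sigma_n(f)^2+B\lambda^{2(m-Bn/s)}\|f\|^2\tag{3.3}$$
for all $s,m,n\ge1$, all dictionaries with $\delta_{sm+n}\le\delta$, and all $f$. Let $\lambda_*(\delta)$ be the infimum of the admissible numbers.

**Theorem 3.3** *For every $0<\delta<1$,*
$$\frac q{2-q}\le\lambda_*(\delta)\le q.$$
*Moreover, $\sqrt\kappa\,(1-\lambda_*(\delta))\to1$ as $\delta\to1$. Consequently $\log\lambda_*(\delta)/\log q\to1$ both as $\delta\to0$ and as $\delta\to1$.*

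So the best coefficient of $L$ tends to one at both ends of the range of $\delta$. The number $q/(2-q)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the classical rate of the conjugate gradient method. For ill-conditioned dictionaries, the worst-case logarithmic cost of the OSGA is therefore asymptotically twice that of conjugate gradients. We do not know the exact value of $\lambda_*(\delta)$ for a fixed $\delta$.

Theorems 3.1 and 3.2 are proved in Sects. 3.1 and 3.2, and Theorem 3.3 in Sects. 3.3 and 3.4. Sect. 3.5 treats sparse classes.

### 3.1 Lebesgue-type inequality

*Proof of Theorem 3.1* Fix $T$ with $|T|\le n$, and let $g$ be the orthogonal projection of $f$ onto $\operatorname{span}\{\phi_i:i\in T\}$. It suffices to prove the assertions with $\|f-g\|$ in place of $\sigma_n(f)$, so we may assume (2.3). Then $E_0=\|g\|^2$ and $Z_0\le\|g\|^2$, whence
$$\Psi_0\le2\|f\|^2.\tag{3.4}$$
By Lemma 2.3,
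$$E_m\le\Psi_m\le q^{\,m-(4\kappa+1)n/s}\,\Psi_0,$$
which gives (3.2). The same lemma gives $sm<(4\kappa+s)n$. Hence (2.3) is impossible when $m\ge n+4\kappa n/s$. □

### 3.2 The order of the number of iterations

We need a way to normalize a $\delta$-system without changing $\delta$.

**Lemma 3.1** *Let $v$ belong to a $\delta$-system and let $d\ge2$. One can replace $v$ by $d$ unit vectors $v/\sqrt d+\omega_i$, $1\le i\le d$, and retain a $\delta$-system. Here the $\omega_i$ lie in a new orthogonal summand of the space, and $\sum\omega_i=0$.*

*Proof* Put $c=(d-\|v\|^2)/(d-1)$, so that $|c-1|\le\delta$. Choose the $\omega_i$ with Gram matrix $c(\mathrm{Id}-d^{-1}\mathbf 1\mathbf 1^{\mathsf T})$. They sum to zero, and the new vectors have norm one. With $\bar a=d^{-1/2}\sum a_i$, we have
$$\sum a_i\bigl(v/\sqrt d+\omega_i\bigr)=\bar av+\sum a_i\omega_i,\qquad\Bigl\|\sum a_i\omega_i\Bigr\|^2=c\Bigl(\sum a_i^2-\bar a^2\Bigr).$$
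Adding the last identity to (2.2) for the old system gives (2.2) for the new one. □

We call this operation *splitting* $v$ into $d$ atoms.

**Lemma 3.2** *Let $\rho=q/(2-q)$ and $0<m<n$. For every $s$ there are a dictionary which is a $\delta$-system and an element $f$ with $\sigma_n(f)=0$ such that*
$$\|r_m\|^2>(1-m/n)\rho^{2m}\|f\|^2.$$

*Proof* Let $e_1,\dots,e_n$ be orthonormal, and put
$$\phi_1=e_1,\qquad\phi_j=\frac{e_j-\rho e_{j-1}}{\sqrt{1+\rho^2}}\quad(2\le j\le n),\qquad f=\sum_{j=1}^n\rho^je_j.$$
The Gram matrix $G$ is tridiagonal. Since $2\rho/(1+\rho^2)=\delta$, for $a\ne0$ we have
$$|\langle(G-\mathrm{Id})a,a\rangle|\le\delta\Bigl(\sqrt2|a_1a_2|+\sum_{j=2}^{n-1}|a_ja_{j+1}|\Bigr)<\delta\|a\|_2^2.$$
Indeed, the difference of the last two expressions is $\delta/2$ times
$$(\sqrt2|a_1|-|a_2|)^2+\sum_{j=2}^{n-1}(|a_j|-|a_{j+1}|)^2+a_n^2.$$
Also $f\perp\phi_j$ for $j\ge2$. Thus Lemma 2.4 applies with $J_j=\{j\}$. Here $W_m=\operatorname{span}\{e_1,\dots,e_m\}$, and
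$$\operatorname{dist}(f,W_m)^2=\rho^{2m}\sum_{j=1}^{n-m}\rho^{2j}>(1-m/n)\rho^{2m}\|f\|^2.$$
It remains to take $\eta$ small. □

*Proof of Theorem 3.2* By Theorem 3.1, inequality (3.1) holds for $m=\lceil n+4\kappa n/s\rceil$. If $\varepsilon>0$, it also holds for $m=\lceil(4\kappa+1)n/s+3L\rceil$, because $2\varepsilon^3\le\varepsilon^2$. This proves the upper bound.

Clearly $m^*\ge1$. Suppose that $1\le m\le\min\{n,L\}/4$. Since $q/(2-q)\ge q^2$, Lemma 3.2 gives
$$\|r_m\|^2>\tfrac34q^{4m}\|f\|^2\ge\tfrac34\varepsilon\|f\|^2\ge\varepsilon^2\|f\|^2,$$
so (3.1) fails.

Now suppose that $1\le m<\kappa n/(10s)$. If $\kappa\le5$, take an orthonormal basis and let $f$ be a sum of $n$ of its elements. Then $\|r_m\|^2\ge n-sm>\|f\|^2/2$, and (3.1) fails.

For $\kappa>5$ we use decoy atoms, in the spirit of the known examples that force a linear dependence on $\kappa$ [14, 15]. In this case $\delta>2/3$ and
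$$D:=sm<\frac{(\kappa-1)n}8=\frac{\delta n}{4(1-\delta)}.\tag{3.5}$$
Let $h,\chi_1,\dots,\chi_D$ be orthonormal, and put
$$f=\sqrt{1-\delta/2}\;h+\sqrt{\frac\delta{2D}}\sum_{l=1}^D\chi_l,\qquad v=\sqrt{2(1-\delta)}\,f.$$
The Gram matrix of $v,\chi_1,\dots,\chi_D$ is orthogonally similar to the direct sum of an identity matrix and
$$\begin{pmatrix}2(1-\delta)&\sqrt{\delta(1-\delta)}\\ \sqrt{\delta(1-\delta)}&1\end{pmatrix}.$$
This block has eigenvalues $1-\delta$ and $2-\delta\le1+\delta$, so we have a $\delta$-system. Split $v$ into $n$ atoms. Then $\|f\|=1$ and $\sigma_n(f)=0$.

As long as only atoms $\chi_l$ have been selected, each unselected $\chi_l$ has inner product $\sqrt{\delta/(2D)}$ with $r_k$. Each of the $n$ new atoms has inner product $\sqrt{2(1-\delta)/n}\,\|r_k\|^2$, which is smaller by (3.5). The first $m$ iterations therefore select exactly the $\chi_l$. Hence $\|r_m\|^2=1-\delta/2>1/2$, and (3.1) fails. □

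### 3.3 Reduction of the residual over several iterations

We prove that every $\lambda\in(q,1)$ is admissible. As in Sect. 3.1, let $g$ be the projection of $f$ onto the span of the atoms indexed by $T$, and assume (2.3). In addition to the notation of Sect. 2.1, put
$$\gamma=1-\frac1\kappa=q(2-q),\qquad\Theta_k=\gamma E_k+Z_k,\qquad v_k=\sum_{i\in T_k\setminus T_{k+1}}z_i\psi_i,\qquad\mu_k=\langle r_k,v_k\rangle.$$

**Lemma 3.3** *For $0\le k<m$,*
$$\Theta_k\le\frac{4q}{1+q}\,\mu_k+\frac{w_k^2}{(1+q)^2}+2\tau_kA_{k+1}.$$

*Proof* Let $G$ be the Gram matrix of $\{\psi_i:i\in T\cup\Lambda_m\}$, and let $a$ be the coefficient vector of $g-f_k$. Put $c_i=\langle r_k,\psi_i\rangle$. For $i\in T_k$ we have $a_i=z_i$. We also have $(Ga)_i=c_i$, because $f-g\perp\psi_i$. From $(G-\mathrm{Id})^2\le(\kappa-1)(G-\mathrm{Id})$ and the equality in (2.5),
$$\sum_{T_k}(c_i-z_i)^2\le(\kappa-1)\bigl(\|g-f_k\|^2-\|a\|_2^2\bigr)\le(\kappa-1)\Bigl(2\sum_{T_k}c_iz_i-E_k-Z_k\Bigr).$$
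Rearranging gives $\Theta_k\le\sum_{T_k}(2c_iz_i-c_i^2/\kappa)$. The terms with $i\in T_{k+1}$ contribute at most $2\tau_kA_{k+1}$. For the other terms, use
$$2cz-\frac{c^2}\kappa=\frac{4q}{1+q}\,cz+\frac{z^2}{(1+q)^2}-\Bigl((1-q)c-\frac z{1+q}\Bigr)^2.\qquad\square$$

Fix an integer $l\ge1$ and put $\eta=q^{2l}/l$. Call a step $k<m$ *good* if $\tau_kA_{k+1}\le\eta\Theta_k$.

**Lemma 3.4** *There is a constant $C_\delta$, independent of $l$, such that $\Theta_{k+l}\le C_\delta q^{2l}\Theta_k$ whenever the steps $k,\dots,k+l-1$ are good.*

*Proof* Shift the indices so that $k=0$. Sums over $j$ run from $0$ to $l-1$, and $C$ denotes constants depending only on $\delta$. Put
$$X=\sum q^{-2j}\Delta_j,\qquad Y=\sum q^{-2j}w_j^2,\qquad U=\sum q^{-2j}\Theta_j,$$
$$d=\sum(-q)^{-j}(r_j-r_{j+1}),\qquad v=\sum(-q)^{-j}v_j.$$
The differences $r_j-r_{j+1}$ are mutually orthogonal, so $\|d\|^2=X$. The $v_j$ involve disjoint sets of atoms, so $\|v\|^2\le\kappa Y$.

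In $d$, the coefficient of $r_0$ is $1$, and that of $r_j$ is $(1+q)(-q)^{-j}$ for $0<j<l$. We have $\langle r_j,v_i\rangle=0$ for $i<j$, and in particular $r_l\perp v$. Since the steps are good,
$$\sum_{j<i<l}|\langle r_j,v_i\rangle|\le\tau_jA_{j+1}\le\eta\Theta_0\qquad\text{for each }j<l.$$
It follows that
$$\langle d,v\rangle\ge(1+q)\sum q^{-2j}\mu_j-q\mu_0-2lq^{-2l}\eta\,\Theta_0.$$
By (2.4), $\mu_0\le\sqrt{\kappa\Delta_0}\,w_0\le\sqrt{\kappa/\gamma}\,\Theta_0$. With our choice of $\eta$, we obtain
$$(1+q)\sum q^{-2j}\mu_j\le\sqrt{\kappa XY}+C\Theta_0.$$

Now sum the inequalities of Lemma 3.3 with weights $(1-q^2)q^{-2j}$. Using $\sqrt\kappa=1/(1-q)$, we get
$$(1-q^2)U\le\frac{4q}{1+q}\sqrt{XY}+\frac{1-q}{1+q}Y+C\Theta_0\le\frac{2q}{1+q}X+Y+C\Theta_0\le\gamma X+Y+C\Theta_0.$$
The last step uses $(2-q)(1+q)\ge2$. On the other hand,
$$\gamma X+Y=\sum q^{-2j}(\Theta_j-\Theta_{j+1})=(1-q^2)U+q^2\Theta_0-q^{2-2l}\Theta_l.$$
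Thus $q^{2-2l}\Theta_l\le(q^2+C)\Theta_0$. □

Given $\lambda\in(q,1)$, choose $l$ with $C_\delta q^{2l}\le\lambda^{2l}$. If step $k$ is not good, then (2.4) gives
$$\eta^2\gamma^2\Psi_k^2\le\eta^2\Theta_k^2<\tau_k^2A_{k+1}^2\le\frac\kappa s\,\beta_k\Psi_k^2.$$
By Lemma 2.2 there are at most $B'n/s$ such steps, where $B'=\kappa/(\eta\gamma)^2$.

Cut the run into $\lfloor m/l\rfloor$ consecutive groups of $l$ steps and a remainder. At least $m/l-1-B'n/s$ groups consist of good steps. Since $\Theta_k$ is nonincreasing, Lemma 3.4 and (3.4) yield
$$\gamma E_m\le\Theta_m\le2\lambda^{2(m-l-lB'n/s)}\|f\|^2.$$
Taking the infimum over $T$ gives (3.3). Hence $\lambda_*(\delta)\le q$.

### 3.4 Sharpness of the exponential rate

Let $\lambda$ be admissible. Lemma 3.2 with $n=s=2m$ gives $\frac12(q/(2-q))^{2m}\le B\lambda^{2(m-B)}$ for all $m$. Therefore $\lambda\ge q/(2-q)$. For $\delta$ near one we need a slower example.

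**Lemma 3.5** *Let $\Omega>1$, let $\delta$ be sufficiently close to $1$, and put $\rho=1-\Omega\kappa^{-1/2}$. For every $s\ge4$ there are a dictionary which is a $\delta$-system and an element $f\neq0$ such that, for all $k$,*
$$\|r_k\|=\rho^k\|f\|,\qquad\sigma_{2k}(f)\le\sqrt\kappa\,\rho^k\|f\|.$$

*Proof* We first construct a matrix function on the closed unit disc $|\zeta|\le1$. Define $\eta\in(0,1)$ by $\Omega=(1+\eta)^2/(1-\eta)^2$. Fix $\alpha\in(0,1)$ so small that $\cos(\pi\alpha/2)\ge1-\eta$ and $|(1-\zeta)^{1+\alpha}-(1-\zeta)|\le\eta^2/2$ on the disc. Put
$$\nu=1-\rho^2-(1-\rho)^{1+\alpha},\qquad F(\zeta)=\nu+(1-\zeta)^{1+\alpha},\qquad c(\zeta)=\frac{1-\rho\zeta-F(\zeta)}\eta,$$
$$R(\zeta)=\begin{pmatrix}1-\rho\zeta&\eta^2\\c(\zeta)&\eta\end{pmatrix}.$$
Then $c(\rho)=0$ and $\det R=\eta F$.

In the following estimates, $\eta$ and $\alpha$ are fixed and $\rho$ is sufficiently close to $1$. We have $2(1-\eta)(1-\rho)\le\nu\le2(1-\rho)$ and $|c(\zeta)|\le\eta$. In particular $\|R(\zeta)\|\le2(1+\eta)$. The argument of $(1-\zeta)^{1+\alpha}$ has modulus at most $(1+\alpha)\pi/2$, so
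$$|F(\zeta)|\ge(1-\eta)\max\{\nu,\ |1-\zeta|^{1+\alpha}\}.$$
For a $2\times2$ matrix, $\|R^{-1}\|=\|R\|/|\det R|$. We distinguish two regions.

- On $|1-\zeta|\le\sqrt{1-\rho}$, the first column of $R$ tends uniformly to zero as $\rho\to1$. There $\|R\|\le\eta(1+\eta)$, and so $\|R^{-1}\|\le(1+\eta)/((1-\eta)\nu)$.
- On the rest of the disc, $\|R^{-1}\|=O((1-\rho)^{-(1+\alpha)/2})=o(1/\nu)$, and the same bound holds.

Consequently
$$\sup\|R\|\cdot\sup\|R^{-1}\|\le\frac{\Omega}{1-\rho}=\sqrt\kappa.\tag{3.6}$$

Next we build the dictionary. Let $(e_j)_{j\ge1}$ be the standard basis of $\ell_2$, and let $S$ be the backward shift: $Se_1=0$ and $Se_j=e_{j-1}$ for $j\ge2$. The entries of $R$ have real, absolutely summable Taylor coefficients, so $R(S)$ is an operator on $\ell_2\oplus\ell_2$. After complexification, its adjoint is multiplication by $R(\zeta)^{\mathsf T}$ on the Hardy space $H^2(\mathbb C^2)$. Thus $R(S)$ is invertible, and $\|R(S)\|\,\|R(S)^{-1}\|\le\sqrt\kappa$ by (3.6). For a suitable $t>0$, the vectors
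$$\mathbf a_j=tR(S)(e_j,0)=t\bigl(e_j-\rho Se_j,\ c(S)e_j\bigr),\qquad\mathbf b_j=tR(S)(0,e_j)=t(\eta^2e_j,\ \eta e_j)$$
therefore form a $\delta$-system. Split each $\mathbf a_j$ into two atoms and each $\mathbf b_j$ into $s-2$ atoms. Call these $s$ atoms the $j$th group.

Let $\xi=\sum_j\rho^je_j$ and $f=(\xi,0)$. Since $S\xi=\rho\xi$ and $c(\rho)=0$, we have
$$\sum_j\rho^j\mathbf a_j=t(1-\rho^2)f.$$
Truncating this series after $k$ terms and using (2.2) gives the bound on $\sigma_{2k}(f)$.

Finally, we show by induction that the $k$th iteration selects the $k$th group. Let $V_k$ be the space of pairs of sequences supported on $\{1,\dots,k\}$. The operator $R(S)$ maps $V_k$ injectively into itself, so the $\mathbf a_j,\mathbf b_j$ with $j\le k$ span $V_k$. Also, $f$ is orthogonal to the summands added by splitting. Hence, after the first $k$ groups have been selected,
$$r_k=\Bigl(\sum_{j>k}\rho^je_j,\ 0\Bigr).$$
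The two atoms of $\mathbf a_{k+1}$ have inner product $t\rho^{k+1}/\sqrt2$ with $r_k$. For $j>k$, the atoms of $\mathbf b_j$ have inner product $t\eta^2\rho^j/\sqrt{s-2}$. All other inner products vanish. The $s$ largest belong exactly to group $k+1$. This completes the induction and gives $\|r_k\|=\rho^k\|f\|$. □

Apply (3.3) to this example with $n=s=4m$. We get $\rho^{2m}\le\kappa\rho^{4m}+B\lambda^{2(m-B)}$ for all $m$, and hence $\lambda\ge\rho$. Together with Sect. 3.3, this shows that
$$1\le\sqrt\kappa\,(1-\lambda_*(\delta))\le\Omega$$
for $\delta$ close to $1$. Since $\Omega>1$ is arbitrary, the assertions for $\delta\to1$ follow. As $\delta\to0$, we have $q\to0$ and $q/2\le\lambda_*(\delta)\le q$. The proof of Theorem 3.3 is complete. □

### 3.5 Convergence rate on sparse classes

Let $A_1(\mathcal D)$ be the closed convex hull of $\{\pm\phi_i\}$. DeVore and Temlyakov [16] proved that $\sigma_n(f)\le n^{-1/2}$ on this class. For dictionaries with coherence at most $1/(2s)$, Liu and Temlyakov [2] obtained $\|r_m\|^2\le40.5/(sm)$. Under the RIP, [1, Theorem 3.3] gives $\|r_m\|^2\le C/m$. Theorem 3.1 restores the factor $s$, and it does so for every polynomial rate.

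**Theorem 3.4** *Let $a>0$, and suppose that $\sigma_n(f)\le C_0(n+1)^{-a}$ for all $n\ge0$. If $m\ge1$ and $\delta_{2sm}\le\delta<1$, then*
$$\|r_m\|^2\le C_0^2\Bigl[\Bigl(\frac{10\kappa}{sm}\Bigr)^{2a}+2q^{m/2}\Bigr].$$
*In particular, $\|r_m\|^2\le20\kappa/(sm)+4q^{m/2}$ for $f\in A_1(\mathcal D)$.*

*Proof* Put $n=\lfloor sm/(10\kappa)\rfloor$. Then $n+1>sm/(10\kappa)$ and $(4\kappa+1)n/s\le m/2$. Also $\|f\|=\sigma_0(f)\le C_0$. If $n=0$, use $\|r_m\|\le\|f\|$. Otherwise apply (3.2). For $A_1(\mathcal D)$, take $a=1/2$ and $C_0=\sqrt2$. □

Once $m$ exceeds a multiple of $\log s$ depending on $a$ and $\delta$, the error is $O((sm)^{-a})$. This is the best possible order for $sm$ atoms, already for an orthonormal basis. The second term cannot be omitted. Indeed, in Lemma 3.2 with $n=2m$, a multiple of $f$ independent of $s$ lies in $A_1(\mathcal D)$, while $\|r_m\|$ stays bounded away from zero as $s\to\infty$.
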